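# Making Online PCA Even Smaller

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online PCA algorithm must commit to a low-dimensional code for each row of a matrix $X$ before the next row arrives, and one isometry must decode all codes at the end. Known algorithms need dimension $O(k/\varepsilon^2)$ to come within $\varepsilon\|X\|_F^2$ of the best rank-$k$ error. For relative error they need further factors that depend on the stream length and the condition number. Like faster online sketching hashing, our approach combines forms of online centering, row compression and Frequent Directions. The resulting deterministic algorithm attains relative error $1+\varepsilon$ with dimension $O(k/\varepsilon)$ on every stream, using $O(dk/\varepsilon)$ words of memory. We prove a matching lower bound, so the optimal dimension of deterministic online PCA is $\Theta(\min\{d,k/\varepsilon\})$ for both additive and relative error. Finally, for a stream fixed in advance with known Frobenius norm, independent random compression attains the additive guarantee with dimension $k\,\mathrm{polylog}(k/\varepsilon)$.

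**Table 1. Notation.**

| Notation | Description |
|---|---|
| $X\in\mathbb R^{n\times d}$, $Y\in\mathbb R^{n\times\ell}$ | Data and codes, with rows $x_t^T$ and $y_t^T$ |
| $\sigma_i(Z)$ | The $i$-th largest singular value of $Z$ |
| $\lVert Z\rVert_2$, $\lVert Z\rVert_F$, $\lVert Z\rVert_*$ | Spectral, Frobenius and nuclear norms |
| $\mathrm{top}(Z)$, $\mathrm{tail}(Z)$ | $\sum_{i\le k}\sigma_i(Z)$ and $\sum_{i>k}\sigma_i(Z)$ |
| $\mathcal C(Z)$ | The $d\times d$ matrix $(ZZ^T)^{1/2}$ |
| $\mathrm{OPT}$ | The best rank-$k$ error, $\sum_{i>k}\sigma_i(X)^2$ |
| $A\preceq B$ | The Loewner order |

## 1 Introduction

Principal component analysis (PCA) often prepares data for a later task such as clustering or hashing. A streaming sketch can maintain the principal subspace, but codes computed from an earlier subspace become stale when it moves. Recomputing them requires the original rows. Boutsidis, Garber, Karnin and Liberty [3] therefore introduced *online PCA*, in which every code is final when it is produced. The basic question is how many coordinates such codes need in order to compete with offline rank-$k$ PCA.

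Existing answers leave three gaps. First, the known dimension is quadratic in $1/\varepsilon$, even for additive error [3]. Second, relative error is known only with randomization and with a dimension that grows with the stream length and the condition number [5], [6]. Third, to our knowledge, no lower bound identifies the correct dependence on $\varepsilon$.

A related method is the FROSH algorithm of Chen, Yang, Zhao, King and Lyu [1]. It compensates exactly for a moving mean by correction rows, compresses the rows, and passes them to Frequent Directions (FD). Its analysis needs the compression to be accurate only in aggregate, not on each block. We take analogous steps for a moving subspace, and use compression to save output coordinates instead of time. Our contributions are as follows.

- First, we extend online centering from a mean to an isometric frame. One reflection and one correction row account exactly for each movement of the frame.
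- Second, we give a deterministic algorithm, Rotating Online PCA (ROPCA), with error $(1+\varepsilon)\mathrm{OPT}$ and dimension $O(k/\varepsilon)$. It needs no prior information about the stream.
- Third, we show that every deterministic algorithm needs dimension at least $\min\{d,k/\varepsilon-1\}$, even for additive error and an arbitrary linear decoder.
- Fourth, we show that randomization helps exponentially. On a fixed stream of known norm, Subsampled Online PCA (SOPCA) attains additive error with dimension $O(k\log^9(2k/\varepsilon))$.

Section 2 defines the problem and reviews earlier work. Section 3 gives the algorithms and their guarantees, Section 4 contains the proofs, and Section 5 concludes.

## 2 Problem Definition and Related Work

### 2.1 Notations and Problem Definition

Table 1 lists our notation. Vectors $x_1,\dots,x_n\in\mathbb R^d$ arrive in order, and the algorithm must output $y_t\in\mathbb R^\ell$ before it sees $x_{t+1}$. At the end it supplies a decoder $\Psi\in\mathbb R^{d\times\ell}$ with $\Psi^T\Psi=I$. Its error is

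$$\mathrm{ALG}=\|X-Y\Psi^T\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\operatorname{Tr}(\Psi^TX^TY).\tag{1}$$

For $0<\varepsilon<1$, the *additive* guarantee is $\mathrm{ALG}\le \mathrm{OPT}+\varepsilon\|X\|_F^2$. The stronger *relative* guarantee is $\mathrm{ALG}\le(1+\varepsilon)\mathrm{OPT}$. We assume $\ell<d$, since otherwise one can output $x_t$ itself. We work in exact real arithmetic, with SVD and scalar root finding as primitives.

### 2.2 Online PCA

Boutsidis et al. [3] obtain the additive guarantee deterministically, with $\ell=O(k/\varepsilon^2)$ when $\|X\|_F$ is known and no row is too long. Bhaskara et al. [5] obtain the relative guarantee by sampling, with

$$\ell=O\big(k\varepsilon^{-2}(\log n+\log\kappa)^4\big),$$

where $\kappa$ is the condition number of the stream. Braverman et al. [6] strengthen that guarantee at the same dimension. For the related problem of row subset selection they use $O(k\varepsilon^{-1}\log n\log^2\kappa)$ rows. Karnin and Liberty [4] study spectral error.

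The isometry in (1) makes the codes reflect the geometry of the data. If arbitrary linear decoders are allowed, a random projection to $O(k/\varepsilon)$ dimensions suffices on a fixed stream [8]. Regret-based online PCA [9] is a different problem, because its decoder may change in every round. Consistent low-rank approximation [10] limits how much the subspace changes, but does not produce permanent codes.

### 2.3 Online Sketching Hashing

Online centering was introduced for hashing by Leng et al. [2] and is retained in FROSH [1]. When a row $x$ joins $\tau$ rows with mean $\mu$, the centered scatter matrix grows by exactly $ww^T$, where

$$w=\frac{x-\mu}{\sqrt{1+1/\tau}}.\tag{2}$$

A moving reference point thus becomes an insertion-only stream. FROSH replaces each block of that stream by a few rows, using independent random transforms, and then runs FD.

## 3 Our Proposal

### 3.1 Motivation and ROPCA

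The algorithm of [3] projects onto a growing set of fixed directions. As a dominant direction gains mass, it must be located more and more precisely, and each refinement takes new coordinates. ROPCA instead lets the existing coordinates rotate. The mass that a rotation cannot absorb appears as a correction row. We compress the stream of correction rows to a short list, and spend one new coordinate on each member of that list.

Throughout, set

$$\gamma=1/50,\qquad b=\lceil 2\cdot10^6\,k/\varepsilon\rceil,\qquad \ell=50b.$$

We have not optimized these constants.

**Algorithm 1: ROPCA**

1. Encode the rows exactly in their Gram–Schmidt basis, up to and including the row that raises the rank to $k+1$. Set $Z=X^TY$ for these rows, and set $\lambda=0$.
2. Start an *epoch*. Replace $Z$ by its truncated SVD of rank at most $\ell-b$. Then set $\lambda\leftarrow\max\{2\lambda,\ \gamma^2\,\mathrm{tail}(Z)/k\}$.
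3. Compute the polar decomposition $Z=\Phi S$, where $S\succeq0$ and $\Phi^T\Phi$ projects onto the range of $S$. Set $Q$ to the empty list, $B$ to an empty FD sketch with parameter $\ell$, and $m=0$.
4. While $|Q|<b$ and $m<b\lambda$, read the next row $x$ and do the following.
   - Set $a=\Phi^Tx$, $x^\perp=x-\Phi a$, $H=S+\lambda I_\ell$, and $K=\lambda I_d+\lambda\sum_{q\in Q}qq^T-2B^TB$.
   - Evaluate the tests
     $$\text{(I)}\ \ \|x^\perp\|^2>\gamma\lambda(1+a^TH^{-1}a),\qquad \text{(II)}\ \ \lambda\,(x^\perp)^TK^{-1}x^\perp>7\|x^\perp\|^2.$$
   - If either holds, *open* a coordinate. Append $q=x^\perp/\|x^\perp\|$ to $Q$, choose a unit vector $e\in\ker\Phi$, and set $\Phi\leftarrow\Phi+qe^T$ and $y=a+\|x^\perp\|e$.
   - Otherwise, *center*. Obtain $(y,w,r,\Phi')$ from Algorithm 2. Set $\Phi\leftarrow\Phi'$, insert $r$ into $B$, and add $\|w\|^2$ to $m$.
   - Output $y$. Set $S\leftarrow S+yy^T$ and $Z\leftarrow Z+xy^T$.
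5. Return to step 2.

After any row, the decoder is an isometry $\Psi$ with $\operatorname{Tr}(\Psi^TZ)=\|Z\|_*$.

**Remark 1.** The components have the following roles.

- The vectors $\sqrt\lambda\,q$ form the compressed stream. As in FROSH, they need to represent the correction rows only in aggregate.
- FROSH controls the aggregate error by matrix Bernstein. Test (II) controls it deterministically through the barrier $K\succ0$, in the spirit of [14], [15].
- The quantity $\mathrm{tail}(Z)$ measures mass captured beyond the top $k$ directions. Tying $\lambda$ to this surplus lets it pay for the coordinates recycled in step 2.

### 3.2 Online Centering of a Subspace

**Algorithm 2: Centering**

1. Find $\delta\in[0,\gamma\lambda]$ such that $y=(I-\frac\delta2H^{-1})^{-1}a$ satisfies $\|y\|^2+\delta=\|x\|^2$.
2. Set $\nu=\sqrt{1+y^TH^{-1}y}$ and $u=H^{-1}y/\nu$.
3. Return $y$, $\ w=(x-\Phi y)/\nu$, $\ r=x^\perp/\nu$, and $\Phi'=\Phi+wu^T$.

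**Remark 2.** Substituting $y=1$, $H=\tau$ and $\Phi=\mu$ in steps 2 and 3 gives (2) and the usual update of the mean. In general, $w$ is a recursive residual of least squares [11], and related updates appear in subspace tracking [12] and dynamical low-rank approximation [13]. Step 1 chooses the code so that the updated least-squares decoder remains exactly isometric.

### 3.3 Subsampled Online PCA

Here a bound $\beta\ge\|X\|_F^2$ is given, and we rescale so that $\beta=1$. Feed the rows in continuous time: put $x(t)=x_i$ for $t\in(i-1,i]$, and let $C(t)=\int_0^t x(s)x(s)^T\,ds$.

The *chain at level $c$* is an orthonormal sequence $\phi_1,\phi_2,\dots$ built by a continuous version of the threshold rule in [3], [4]. Let $U_c(t)$ project onto the vectors chosen by time $t$. Whenever $(I-U_c)C(t)(I-U_c)$ reaches the eigenvalue $c$, append a corresponding unit eigenvector, treating ties one at a time. Write $t_i$ for the time at which $\phi_i$ is appended, and $N(c)$ for the final length.

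Let $L\ge10$ be the least integer with $100kL^32^{-L}\le\varepsilon$, and let $M=2\cdot10^5kL^6$.

**Algorithm 3: SOPCA**

1. Run a chain at every level $c=2(1+1/L)^{-j}\ge2^{-L}$, for $j=0,1,\dots$.
2. Keep the $i$-th vector of each chain independently with probability $\min\{1,M/i\}$, up to a total of $4ML^3$ vectors.
3. At each integer time $t$, output the coordinates of $x_t$ in the Gram–Schmidt basis of the vectors kept so far, padded with zeros. The final basis, completed to an isometry, is the decoder.

**Remark 3.** SOPCA also pairs a deterministic summary with independent random compression, but applies the compression second. Short chains survive intact. Samples from long chains collect enough extra mass to pay for what a short chain missed. Committing at random to candidates that are still growing is reminiscent of [16].

### 3.4 Analysis

The first three lemmas concern ROPCA. Write $\Pi=\Phi^T\Phi$.

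**Lemma 1 (Centering).** *Suppose that $\Pi$ is a projector, $S=\Pi S\Pi\succeq0$, and test (I) fails. Then step 1 of Algorithm 2 has a unique solution, and $\Pi y=y$. With $H'=H+yy^T$,*

$$\|w\|^2=\delta,\qquad w=r-\tfrac\delta2\Phi u,\qquad uu^T=H^{-1}-H'^{-1},\qquad \Phi'^T\Phi'=\Pi,\tag{3}$$

$$\Phi'H'=\Phi H+xy^T,\qquad \Phi'H'\Phi'^T=\Phi H\Phi^T+xx^T-ww^T.\tag{4}$$

An opening replaces $\Pi$ by $\Pi+ee^T$. A suitable $e$ exists because $\operatorname{rank}\Pi\le\ell-b+|Q|<\ell$. Hence $\Pi$ is always a projector, and $S=\Pi S\Pi$ always holds.

**Lemma 2 (Compression).** *At every moment of an epoch, $K\succ0$. With $\Theta=k\lambda+\mathrm{tail}(S)$, and with sums taken over the epoch so far,*

$$2\sum rr^T\preceq3\lambda I+\lambda\sum qq^T,\qquad \sum\|w-r\|^2\le\frac{\gamma^2}{4}\Theta,\qquad \lambda|Q|\le200\,\Theta+28m.\tag{5}$$

**Lemma 3 (One epoch).** *Let $Z^-$ be the value of $Z$ after step 2, and let $X_\circ,Y_\circ$ hold the rows and codes of the epoch so far. There is an $s\ge0$ such that, for every rank-$k$ orthogonal projector $P$,*

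$$\|Z\|_*\ge\operatorname{Tr}S=\|Z^-\|_*+\|Y_\circ\|_F^2,\qquad \mathrm{tail}(S)\ge\mathrm{tail}(Z^-),\tag{6}$$

$$\mathrm{tail}(S)+s/2\le\mathrm{tail}(Z)+k\lambda,\tag{7}$$

$$\operatorname{Tr}(P\Phi S\Phi^T)\ge\operatorname{Tr}(P\,\mathcal C(Z^-))+\|X_\circ P\|_F^2-5k\lambda-\gamma^2\,\mathrm{tail}(S),\tag{8}$$

$$\operatorname{Tr}(P\,\mathcal C(Z))\ge\operatorname{Tr}(P\Phi S\Phi^T)-2\sqrt{k\lambda s}.\tag{9}$$

These lemmas give our main result.

**Theorem 1 (ROPCA).** *On every stream, and after every row, ROPCA satisfies*

$$\mathrm{ALG}\le(1+\varepsilon)\,\mathrm{OPT}$$

*with $\ell=O(k/\varepsilon)$. It stores $O(d\ell)$ numbers. It takes $O(nd\ell+n\ell^3+d\ell^2)$ operations, plus at most one scalar equation per row.*

**Theorem 2 (Optimality).** *Let $\ell<d$. For every deterministic online algorithm and every $n$, there is a stream of $n$ unit vectors with*

$$\min_{D\in\mathbb R^{\ell\times d}}\|X-YD\|_F^2\ge n-\ell,\qquad \mathrm{OPT}\le n\max\Big\{0,\,1-\frac{k}{\ell+1}\Big\}.$$

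*Consequently, the additive guarantee for all $n$ requires $\ell+1\ge k/\varepsilon$, and the relative guarantee requires $\ell+1\ge k+k/\varepsilon$. The same bounds hold for randomized algorithms if rows may depend on earlier codes.*

**Theorem 3 (SOPCA).** *Suppose that the stream is fixed in advance and that $\beta\ge\|X\|_F^2$ is known. SOPCA uses $O(k\log^9(2k/\varepsilon))$ coordinates. With probability at least $1-\varepsilon$, it satisfies $\mathrm{ALG}\le\mathrm{OPT}+\varepsilon\beta$.*

**Remark 4.**

- Theorems 1 and 2 determine the deterministic dimension up to a constant factor. Up to that factor, permanent codes need no more coordinates than FD needs rows [7].
- The hard streams in Theorem 2 have known norm. Theorem 3 therefore separates randomized from deterministic algorithms in the setting of [3].
- Every affine $k$-flat lies in a linear subspace of dimension $k+1$. Running ROPCA with $k+1$ thus also competes with centered PCA.

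## 4 Theoretical Proof

### 4.1 Preliminaries

Besides standard linear algebra, we use three facts.

**Fact 1 (FD [7]).** Inserting a row $r$ changes the sketch from $B$ to $B'$ with $B'^TB'\preceq B^TB+rr^T$. At all times,

$$\sum rr^T-B^TB\preceq\frac1\ell\Big(\sum\|r\|^2\Big)I.$$

The buffered implementation holds $2\ell$ rows and performs at most one SVD per $\ell$ insertions.

**Fact 2 (Araki–Yamagami [17]).** Matrices $Z_1,Z_2$ of the same shape satisfy

$$\|\mathcal C(Z_1)-\mathcal C(Z_2)\|_F\le\sqrt2\,\|Z_1-Z_2\|_F.$$

**Fact 3 (Chernoff).** Let $\xi$ be a sum of independent variables in $[0,1]$. Then $\Pr(\xi\le\mathbb E\xi/2)\le \exp(-\mathbb E\xi/8)$. Also, $\Pr(\xi\ge2h)\le \exp(-h/3)$ for every $h\ge\mathbb E\xi$.

### 4.2 Proof of Lemma 1

The function $f(\delta)=\delta+\|(I-\frac\delta2H^{-1})^{-1}a\|^2$ is continuous and strictly increasing on $[0,\gamma\lambda]$, and $f(0)=\|a\|^2\le\|x\|^2$. Since $(1-z)^{-2}\ge1+2z$ on $[0,1)$,

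$$f(\gamma\lambda)\ge\|a\|^2+\gamma\lambda(1+a^TH^{-1}a)\ge\|x\|^2.$$

So the root exists and is unique. As $H$ commutes with $\Pi$, both $y$ and $u$ lie in the range of $\Pi$.

By definition, $y-a=\frac\delta2H^{-1}y$. This gives $\Phi^Tw=-\frac\delta2u$ and $w=r-\frac\delta2\Phi u$. It also gives

$$\|x-\Phi y\|^2=\|x\|^2-\|y\|^2+2(y-a)^Ty=\delta\nu^2,$$

so $\|w\|^2=\delta$. Therefore $\Phi'^T\Phi'=\Pi-\delta uu^T+\delta uu^T=\Pi$. The formula for $uu^T$ is the Sherman–Morrison identity. This proves (3).

Next, $H'u=\nu y$ and $u^TH'u=\nu^2-1$. Hence

$$\Phi'H'=\Phi H+(\Phi y+\nu w)y^T,$$

$$\Phi'H'\Phi'^T=\Phi H\Phi^T+(\Phi y+\nu w)(\Phi y+\nu w)^T-ww^T.$$

Since $\Phi y+\nu w=x$, this proves (4). ∎

### 4.3 Proof of Lemma 2

**The potential $\lambda^2\operatorname{Tr}H^{-1}$.** This potential never increases, and its initial value is at most $\ell\lambda$. Its total decrease is therefore at most

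$$\sum_i\frac{\lambda\,\sigma_i(S)}{\lambda+\sigma_i(S)}\le\Theta.$$

A centering step decreases it by $\lambda^2\|u\|^2$, while $\|w-r\|^2\le\gamma^2\lambda^2\|u\|^2/4$ by (3). This gives the second bound in (5).

Suppose that test (I) holds, and put $\rho=\|x^\perp\|^2$. Since $He=\lambda e$ and $e\perp a$, the opening decreases the potential by

$$\frac{\lambda^2\|H^{-1}y\|^2}{1+y^TH^{-1}y}\ge\frac{\rho}{1+a^TH^{-1}a+\rho/\lambda}\ge\frac{\gamma\lambda}{1+\gamma}\ge\frac{\lambda}{100}.$$

So the number $n_1$ of such openings is at most $100\,\Theta/\lambda$. Let $n_2$ count the remaining openings, at each of which test (II) holds.

**The potential $\ln\det(K/\lambda)$.** Initially $K=\lambda I$. In a centering step, $r$ is parallel to $x^\perp$, test (II) fails, and $\|r\|^2\le\delta\le\gamma\lambda$. Thus

$$z:=2r^TK^{-1}r\le14\delta/\lambda\le1/2.$$

By Fact 1, the new $K$ dominates $K-2rr^T\succ0$. The potential falls by at most $-\ln(1-z)\le28\delta/\lambda$.

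An opening adds $\lambda qq^T$ to $K$. It never lowers the potential, and under test (II) it raises the potential by more than $\ln8>2$. On the other hand, $\ln\det(K/\lambda)\le\operatorname{Tr}(K/\lambda-I)\le n_1+n_2$. Therefore

$$2n_2-28m/\lambda\le n_1+n_2.$$

It follows that $|Q|\le2n_1+28m/\lambda$, which gives the third bound.

Finally, $\sum\|r\|^2\le m\le(b+\gamma)\lambda\le\ell\lambda$. Fact 1 gives $\sum rr^T\preceq B^TB+\lambda I$. Combining this with $K\succ0$ proves the first bound. ∎

### 4.4 Proof of Lemma 3

An opening adds $xy^T+\lambda qe^T$ to $\Phi H$, and adds $xx^T+\lambda qq^T$ to $\Phi H\Phi^T$. Let $\Phi_0$ be the initial frame of the epoch, and let $F=\Phi_0+\sum qe^T$, summed over the openings. Together with (4), this gives $\Phi H=Z+\lambda F$, that is,

$$Z=\Phi S+\lambda(\Phi-F).$$

The vectors $e$ are orthonormal and lie in $\ker\Phi_0$, so $\|F\|_F^2=\operatorname{Tr}\Pi=\|\Phi\|_F^2$. Set $s=\frac\lambda2\|\Phi-F\|_F^2$. Then

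$$\|Z\|_*\ge\operatorname{Tr}(\Phi^TZ)=\operatorname{Tr}S+s,\qquad \|Z-\Phi S\|_F=\sqrt{2\lambda s}.\tag{10}$$

The initial $S$ has the singular values of $Z^-$, and it has since grown by $Y_\circ^TY_\circ$. With (10), this proves (6).

The triangle inequality for the Ky Fan norm gives

$$\mathrm{top}(Z)\le\mathrm{top}(S)+\sqrt{2k\lambda s}\le\mathrm{top}(S)+s/2+k\lambda.$$

Subtracting this from the first relation in (10) proves (7). Since $\mathcal C(\Phi S)=\Phi S\Phi^T$ and $\|P\|_F=\sqrt k$, Fact 2 and (10) prove (9).

For (8), summing the changes of $\Phi H\Phi^T$ yields

$$\Phi S\Phi^T+\lambda\Phi\Phi^T\succeq\mathcal C(Z^-)+X_\circ^TX_\circ-\sum ww^T+\lambda\sum qq^T.$$

By Lemma 2,

$$\sum\|Pw\|^2\le2\sum\|Pr\|^2+2\sum\|w-r\|^2\le3k\lambda+\lambda\sum\|Pq\|^2+\frac{\gamma^2}2\Theta.$$

Take the trace of the matrix inequality against $P$, and use $\operatorname{Tr}(P\Phi\Phi^T)\le k$. This gives (8). ∎

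### 4.5 Proof of Theorem 1

If the stream stops during step 1, the error is zero. Otherwise, suppose that its last row belongs to epoch $T$. Let $Z_j^-$ and $Z_j^+$ be the values of $Z$ after step 2 and after the last row of epoch $j$. Index the other quantities by $j$ in the same way, and put $\lambda_0=0$. For $j<T$, set

$$\Delta_j=\|Z_j^+-Z_{j+1}^-\|_*,\qquad \Delta=\sum_{j<T}\Delta_j.$$

Let $P$ project onto the top $k$ right singular vectors of $X$. Let $X_0,Y_0$ hold the rows and codes from step 1. These rows are encoded exactly, and the first truncation removes nothing. Hence $\mathcal C(Z_1^-)=X_0^TX_0$, $\|Z_1^-\|_*=\|Y_0\|_F^2$, and $\lambda_1>0$.

**Cost of an earlier epoch.** Fix $j<T$. Step 2 ensures $\mathrm{tail}(Z_{j+1}^-)\le2500k\lambda_{j+1}$ and $\lambda_j\le\lambda_{j+1}/2$. Truncation removes the $b$ smallest of $\ell$ singular values, so

$$\Delta_j\le\frac{b}{\ell-b-k}\,\mathrm{tail}(Z_{j+1}^-)\le100k\lambda_{j+1}.$$

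Since $\mathrm{tail}(Z_j^+)=\mathrm{tail}(Z_{j+1}^-)+\Delta_j$, inequality (7) gives $\mathrm{tail}(S_j)+s_j/2\le2601k\lambda_{j+1}$. Consequently,

$$\gamma^2\mathrm{tail}(S_j)\le2k\lambda_{j+1},\qquad 2\sqrt{k\lambda_js_j}\le102k\lambda_{j+1}.$$

Truncation lowers $\operatorname{Tr}(P\,\mathcal C(Z))$ by at most $\Delta_j$. Combining this with (8) and (9) gives

$$\operatorname{Tr}(P\,\mathcal C(Z_{j+1}^-))\ge\operatorname{Tr}(P\,\mathcal C(Z_j^-))+\|X_jP\|_F^2-210k\lambda_{j+1}.$$

**Summing over epochs.** We have $\sum_{j\le T}\lambda_j\le2\lambda_T$, so $\Delta\le200k\lambda_T$. Sum the last display over $j<T$, and apply (8) to epoch $T$. Since $\mathrm{top}(S)\ge\operatorname{Tr}(P\Phi S\Phi^T)$,

$$\mathrm{top}(S_T)\ge\|X\|_F^2-\mathrm{OPT}-425k\lambda_T-\gamma^2\mathrm{tail}(S_T).$$

Therefore

$$\|X\|_F^2-\operatorname{Tr}S_T+3\Delta\le\mathrm{OPT}+1025k\lambda_T-(1-\gamma^2)\,\mathrm{tail}(S_T).$$

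Step 2 and (6) give $k\lambda_T\le2k\lambda_{T-1}+\gamma^2\mathrm{tail}(S_T)$. As $1026\gamma^2<1/2$, we obtain

$$\|X\|_F^2-\operatorname{Tr}S_T+3\Delta+\tfrac12\mathrm{tail}(S_T)\le\mathrm{OPT}+2050k\lambda_{T-1}.\tag{11}$$

**Decoding.** Iterating (6) shows that $\|Y\|_F^2\le\operatorname{Tr}S_T+\Delta$. Moreover, $X^TY$ equals $Z_T^+$ plus the truncated parts, so

$$\operatorname{Tr}(\Psi^TX^TY)\ge\|Z_T^+\|_*-\Delta\ge\operatorname{Tr}S_T-\Delta.$$

Substituting into (1) and using (11) gives

$$\mathrm{ALG}\le\|X\|_F^2-\operatorname{Tr}S_T+3\Delta\le\mathrm{OPT}+2050k\lambda_{T-1}.\tag{12}$$

**Bounding the threshold.** Let $j$ be a completed epoch. Apply (11) to the prefix that ends with this epoch. The optimum of that prefix is at most $\mathrm{OPT}$.

Every code satisfies $\|y\|\le\|x\|$, and truncation cannot increase the nuclear norm. Hence $\|Z_j^-\|_*\le\sum_{i<j}\|X_i\|_F^2$. Also, $m_j=\|X_j\|_F^2-\|Y_j\|_F^2$ by (3). By (6), the difference formed by the first two terms of (11) is thus at least $m_j$. So

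$$m_j+\tfrac12\mathrm{tail}(S_j)\le\mathrm{OPT}+1025k\lambda_j.$$

The epoch ended with $|Q|=b$ or $m_j\ge b\lambda_j$. In either case, (5) gives

$$b\lambda_j\le200k\lambda_j+200\,\mathrm{tail}(S_j)+28m_j\le400\,\mathrm{OPT}+410200\,k\lambda_j.$$

Since $b\ge2\cdot10^6k$, it follows that $\lambda_j\le800\,\mathrm{OPT}/b$. If $T>1$, take $j=T-1$ in (12). If $T=1$, use $\lambda_0=0$. In both cases,

$$\mathrm{ALG}\le\Big(1+\frac{1.64\cdot10^6\,k}{b}\Big)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

**Resources.** The matrix $K$ is never formed. We maintain the Gram matrix of $Q$ and the rows of $B$, and evaluate test (II) by the Woodbury identity. A row then costs $O(d\ell+\ell^3)$ operations. An FD shrink or a new epoch costs $O(d\ell^2)$, and every completed epoch contains at least $b=\ell/50$ rows. All stored matrices have $O(d\ell)$ entries. ∎

### 4.6 Proof of Theorem 2

We use only $\ell+1$ coordinates of $\mathbb R^d$. Let $X_{[t]},Y_{[t]}$ hold the first $t$ rows and codes, and let $P_t$ project $\mathbb R^t$ onto the column space of $Y_{[t]}$. Define

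$$G_t=X_{[t]}^TP_tX_{[t]},\qquad G_0=0.$$

Each $G_t$ has rank at most $\ell$. We can therefore choose $x_t$ to be a unit vector in $\ker G_{t-1}\subseteq\mathbb R^{\ell+1}$. This choice uses only earlier rows and codes.

The column space of $Y_{[t]}$ is contained in $\mathrm{col}(Y_{[t-1]})\times\mathbb R$. Hence $P_t\preceq P_{t-1}\oplus1$, and

$$G_t\preceq G_{t-1}+x_tx_t^T.$$

The two summands have orthogonal ranges, so $G_t\preceq I$ by induction. Thus $\operatorname{Tr}G_n\le\ell$, and the best linear decoder has error $n-\operatorname{Tr}G_n\ge n-\ell$.

The matrix $X^TX$ has trace $n$ and rank at most $\ell+1$, which gives the bound on $\mathrm{OPT}$. Both consequences follow by dividing by $n$ and letting $n\to\infty$. ∎

### 4.7 Proof of Theorem 3

There are at most $2L^2$ levels. We first analyze the algorithm without its cap on the number of kept vectors. Integrals run over $[0,n]$ unless indicated otherwise, and $\sigma_i=\sigma_i(X)\le1$.

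**Properties of a chain.** By construction,

$$v^TC(t)v\le c\|v\|^2\quad\text{whenever }U_c(t)v=0.\tag{13}$$

Moreover, $\phi_i^TC(t_i)\phi_i=c$, and $\phi_i^TC(t_i)v=0$ for every $v\perp\phi_1,\dots,\phi_i$.

Put $r_c(t)=(I-U_c(t))x(t)$. The functions $\langle r_c(t),\phi_i\rangle=\mathbf 1_{t<t_i}\langle x(t),\phi_i\rangle$ are mutually orthogonal in $L^2$, each with squared norm $c$. They are also orthogonal to $\langle r_c(t),v\rangle$ for every $v$ orthogonal to the whole chain. With (13), this gives

$$\int r_cr_c^T\preceq cI,\qquad N(c)\le1/c\le2^L.\tag{14}$$

If $v$ lies in the span of the vectors after $\phi_i$, then

$$\|X(\phi_i+v)\|^2\ge(\phi_i+v)^TC(t_i)(\phi_i+v)\ge c.$$

So the Gram determinant of the vectors $X\phi_i$ is at least $c^{N(c)}$. By interlacing,

$$\prod_{i\le N(c)}\sigma_i^2\ge c^{N(c)}.\tag{15}$$

**An error bound from a short chain.** Let $c_*$ be the smallest level with $N(c_*)\le M$. It exists because $N(2)=0$. Let $U(t)$ project onto the span of all vectors kept by time $t$, and put $r(t)=(I-U(t))x(t)$. These spaces are nested, so $\mathrm{ALG}\le\int\|r\|^2$. The chain at level $c_*$ is kept entirely, so $U(t)$ satisfies (13) with $c=c_*$.

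Consider the operator $v\mapsto\langle r(\cdot),v\rangle$. Split its domain into the successive Gram–Schmidt directions and their final complement, and split time at the arrivals of these directions. The operator is then the block triangular part of $v\mapsto\langle x(\cdot),v\rangle$. It has at most $2L^22^L+1\le2^{2L}$ blocks on each side.

By (13), every rectangle inside this triangle has norm at most $\sqrt{c_*}$. The Rademacher–Menshov dyadic decomposition splits the triangle into at most $2L+1$ layers. Each layer consists of rectangles with disjoint rows and columns. Hence

$$\int rr^T\preceq\mu I,\qquad \mu=9L^2c_*.$$

Let the columns of $V$ be the top $2k$ right singular vectors of $X$. Put

$$z(t)=V^Tx(t),\quad x'(t)=x(t)-Vz(t),\quad \Sigma(t)=V^T(I-U(t))V,\quad \theta=2^{-L}.$$

Expanding and completing the square gives, at each time,

$$\begin{aligned}\|r\|^2&=\|x'\|^2-\|Ux'\|^2+2z^TV^Tr-z^T\Sigma z\\&\le\|x'\|^2-\|Ux'\|^2+\theta\|z\|^2+r^TV(\Sigma+\theta I)^{-1}V^Tr.\end{aligned}$$

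For $s\ge t$ we have $r(s)=(I-U(t))r(s)$. Therefore

$$\Gamma(t):=\mu\theta I+\int_t^nV^Trr^TV\preceq\mu(\Sigma(t)+\theta I).$$

The last term of the pointwise bound thus integrates to at most

$$\mu\int r^TV\Gamma^{-1}V^Tr=\mu\ln\frac{\det\Gamma(0)}{\det\Gamma(n)}\le2k\mu\ln(1+1/\theta)\le2k\mu L.$$

Set $\tau=18L^3c_*$. Since $\int\|x'\|^2\le\mathrm{OPT}-k\sigma_{2k}^2$, every outcome satisfies

$$\mathrm{ALG}\le\mathrm{OPT}+2^{-L}+k\tau-k\sigma_{2k}^2-\int\|Ux'\|^2.\tag{16}$$

If $c_*<4\cdot2^{-L}$ or $\sigma_{2k}^2\ge\tau$, then (16) already gives $\mathrm{ALG}\le\mathrm{OPT}+\varepsilon$. Assume that neither holds. We show that the last integral is at least $k\tau$ with high probability.

**Finding a long chain with large gain.** The $L+2$ levels just below $c_*$ exist and are at least $c_*/4$. Their chain lengths lie in $(M,2^L]$. So two consecutive ones, $c'=(1+1/L)c$ and $c$, satisfy $N(c)\le2N'$, where $N'=N(c')>M$.

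Put $J=N'-2k$, so that $J\ge N'/2\ge10^5kL^6$. Let the columns of $W$ be the right singular vectors with indices $2k+1,\dots,N'$. By (15) and the AM–GM inequality,

$$\frac{\|XW\|_F^2}{J}\ge(c')^{N'/J}\ge c'\Big(1-\frac{2kL}{J}\Big)\ge\Big(1+\frac1{2L}\Big)c.\tag{17}$$

For the chain at level $c$, define $g_i=\int_{t_i}^n\langle\phi_i,x'\rangle^2$. Then $0\le g_i\le\sigma_{2k+1}^2\le\tau$, and $\sum_ig_i=\int\|U_cx'\|^2$.

If $U_c(t)v=0$, then (13) and $Vz=x-x'$ imply

$$\int_0^t\langle Vz,v\rangle^2\le(\sqrt c+\sqrt\tau)^2\|v\|^2\le4\tau\|v\|^2.$$

With $A(t)=\tau I+\int_0^tzz^T$, this gives $\|A^{1/2}V^T(I-U_c)\|_2^2\le5\tau$. Equivalently, $V^T(I-U_c)V\preceq5\tau A^{-1}$. Hence

$$\int\|(I-U_c)Vz\|^2\le5\tau\ln\det(A(n)/\tau)\le10k\tau L\le720kL^4c\le\frac{Jc}{100L^2}.\tag{18}$$

Since $W^TV=0$, we have

$$W^Tx=W^Tr_c+W^TU_cx'-W^T(I-U_c)Vz.$$

Take $L^2$ norms, and use (14), (17) and (18). Since $\sqrt{1+1/(2L)}\ge1+1/(5L)$,

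$$\Big(\sum_ig_i\Big)^{1/2}\ge\frac{\sqrt{Jc}}{5L}-\frac{\sqrt{Jc}}{10L},\qquad\text{so}\qquad\sum_ig_i\ge\frac{N'c}{200L^2}.$$

**Independent compression.** The stream is fixed, so the level $c$ and the numbers $g_i$ do not depend on the random choices. Each vector of this chain is kept independently with probability at least $M/(2N')$. The kept vectors are orthonormal, so $\int\|Ux'\|^2\ge\sum_{i\text{ kept}}g_i$. This sum has expectation at least

$$\frac{Mc}{400L^2}=500kL^4c\ge6Lk\tau.$$

Apply Fact 3 after dividing by $\tau$. The sum falls below $k\tau$ with probability at most $\exp(-3kL/4)\le2^{-L}$. Outside this event, (16) gives the required error.

Finally, the expected number of kept vectors is at most $2L^2M(1+\ln2^L)\le2ML^3$. By Fact 3, the cap $4ML^3=O(kL^9)$ is reached with probability at most $2^{-L}$. The total failure probability is at most $2\cdot2^{-L}\le\varepsilon$, and $L=O(\log(2k/\varepsilon))$. ∎

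## 5 Conclusions

We extended online centering to a rotating subspace and compressed the resulting correction rows. This gives deterministic online PCA with relative error and dimension $O(k/\varepsilon)$, independent of the stream length and conditioning. That dimension is optimal up to a constant factor. On fixed streams of known norm, random compression reduces the dimension for additive error to $k\,\mathrm{polylog}(k/\varepsilon)$.

The results are theoretical: the constants are large, and we report no experiments. We have not determined the best logarithmic power in Theorem 3. We also leave open whether a randomized algorithm can attain relative error on fixed streams with dimension $k\,\mathrm{polylog}(k/\varepsilon)$.
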